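# Graphical model selection with binary latent variables: sharp sample sizes without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study recovery of the conditional independence graph of a Gaussian vector $\varepsilon\in\mathbb R^p$ from observations of $Y=BX+\varepsilon$. The latent variables $X_k$ are independent and binary, with success probabilities in $[q,1-q]$, and each observed variable depends on at most $r$ of them. The noise variances, the Euclidean row norms of $B$ and the row $\ell_1$ norms of the precision matrix are bounded. No rank or incoherence condition is imposed on $B$. Let $\theta$ be the minimum edge strength and $\theta_0$ a small absolute constant. For $q=1/2$ and $r^{-2}\le\theta\le\theta_0$, the minimax sample size is $\exp\{\Theta((r/\theta)^{1/3})\}\log p$. For $q<1/2$, unknown and possibly unequal probabilities, and fixed $\theta\le\theta_0$, it is $\exp\{r^{1/(3-4\varphi/\pi)+o(1)}\}\log p$ as $r\to\infty$, where $\tan\varphi=\pi^{-1}\log\{(1-q)/q\}$. Both upper bounds are attained by an explicit estimator whose running time is polynomial in $p$ and the sample size.

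**Keywords and phrases:** Gaussian graphical models, latent variable, minimax lower bound, model selection consistency, moment matching, zero-free region.

## 1. Introduction

Hidden variables create spurious edges in Gaussian graphical models. Chandrasekaran et al. (2012) removed them by splitting the observed precision matrix into a sparse and a low-rank part, assuming joint normality. Wu et al. (2017) pointed out that latent variables in genomics are often discrete. They adopted the model $Y=BX+\varepsilon$ with only $\varepsilon$ Gaussian, and tested their LVD estimator on independent Bernoulli$(1/2)$ latent variables.

Both estimators use the data only through the sample covariance matrix. They therefore need the latent effects to be of low rank and incoherent, that is, spread over many observed variables. Later work retains conditions of this kind (Ren et al., 2015; Peng and Shen, 2026). Wainwright (2012) asked whether incoherence can be relaxed, and what minimax lower bounds hold for the problem.

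For second moments some such condition is unavoidable. One binary variable acting on two genes can give exactly the covariance matrix of an edge between them. The two distributions differ, however, so discreteness can in principle replace incoherence. Against this works the central limit theorem, which makes a sum of many binary effects look Gaussian. The question raised by the model of Wu et al. (2017) is thus quantitative: how many discrete latent variables can be removed when their loadings are unstructured?

We answer this for independent binary latent variables. Suppose that at most $r$ of them act on each observed variable, and that the scales are bounded as in (2.2) below. Their total number may exceed $p$. Write $\ell=\log(n/\log p)$.

- For success probability $1/2$, the minimax entrywise error for the precision matrix is of order $\min\{1,r/\ell^3\}$, in the range $\ell_0\le\ell\le cr$. Edges of fixed small strength can thus be recovered with about $\ell^3$ latent variables per node, and no more.
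- For unknown probabilities in $[q,1-q]$, the power $3$ becomes $3-4\varphi/\pi$, up to $o(1)$. The angle $\varphi$ locates the complex zeros of the Bernoulli moment generating function.

Neither obvious guess is right. With equal loadings the fourth cumulant is of order $1/r$, which suggests a sample size polynomial in $r$. We show that no polynomial suffices. Using only the boundedness of the latent variables gives a sample size exponential in $r$, which is far more than is needed.

The closest earlier work concerns deconvolution with an unknown Gaussian component. Matias (2002) and Butucea and Matias (2005) estimate its variance from a Laplace or Fourier transform at a large argument. Belomestny et al. (2019) estimate a sparse Gaussian covariance matrix in high dimension in this way, at rates logarithmic in $n/\log p$. They need a lower bound on the characteristic function of the other component, which fails for fair coins. Wu and Yang (2020) obtain the rate $n^{-1/(2k)}$ for the common variance of a $k$-point Gaussian mixture. Here $k$ can be $2^r$, so that rate gives a doubly exponential sample size. Independent component analysis with unknown Gaussian noise is tractable under a nondegenerate mixing matrix (Arora et al., 2015), and Anderson et al. (2014) give exponential lower bounds for it in low dimension. To our knowledge, the dependence on $r$ has not been determined before.

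Several of our tools are borrowed. The estimator combines a Carleman-type extrapolation formula (Aizenberg, 1993) with CLIME (Cai et al., 2011). The lower bounds use the duality between moment matching and polynomial approximation (Cai and Low, 2011; Wu and Yang, 2020), and Markov's moment problem (Krein and Nudelman, 1977). Zero-free sectors were used for normal approximation by Michelen and Sahasrabudhe (2019). A cube root of complex-analytic origin also occurs in trace reconstruction (Nazarov and Peres, 2017).

Section 2 describes the model and the method, and Section 3 gives the algorithm. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The standard basis vectors are $e_i$, and $\mathrm i=\sqrt{-1}$. **The index $m$ always runs over odd positive integers.** The Möbius function is $\mu$, so that $\sum_m\mu(m)m^{-2}=8/\pi^2$. The letters $c,C$ denote positive constants that may change from line to line.

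### 2.2. The model

We observe $n$ independent copies of
$$Y=BX+\varepsilon\in\mathbb R^p,\qquad \varepsilon\sim N(0,\Sigma^*),\qquad S^*=(\Sigma^*)^{-1},\qquad p\ge2. \tag{2.1}$$
Here $X_k=\xi_k-q_k$, and the $\xi_k\sim\text{Bernoulli}(q_k)$ are independent of one another and of $\varepsilon$. The target graph is the off-diagonal support of $S^*$.

Fix $M\ge2$ and $q\in(0,1/2]$. The class $\mathcal F(p,r,q)$ consists of all models (2.1) with $q_k\in[q,1-q]$ such that, for every $i$,
$$\#\{k:B_{ik}\ne0\}\le r,\qquad \sum_kB_{ik}^2\le M,\qquad \Sigma^*_{ii}\le M,\qquad \sum_j|S^*_{ij}|\le M. \tag{2.2}$$
The matrix $B$, its number of columns and the $q_k$ are unknown. Put
$$\omega_0=\log\frac{1-q}{q},\qquad \varphi=\arctan\frac{\omega_0}{\pi},\qquad \alpha=2-\frac{4\varphi}{\pi}\in(0,2].$$

### 2.3. The extrapolation procedure

Let $Y'$ be an independent copy of $Y$. For $v\in\mathbb R^p$ set
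$$Z=v^T(Y-Y'),\qquad \sigma^2=v^T\Sigma^*v,\qquad b=B^Tv,\qquad \omega_k=|\log\{(1-q_k)/q_k\}|.$$
It suffices to estimate $\sigma^2$ for $v=e_i$ and $v=e_i+e_j$. Since $Z$ is symmetric, for $s\ge0$,
$$\Phi(s):=\mathsf E\cosh(\sqrt sZ)=e^{\sigma^2s}\prod_k\frac{\cosh\omega_k+\cosh(b_k\sqrt s)}{\cosh\omega_k+1}. \tag{2.3}$$
Each factor is entire of order at most $1/2$ in $s$. With $x(b,\omega)=b^2/(\pi+\mathrm i\omega)^2$, Hadamard's theorem gives
$$\frac{\cosh\omega+\cosh(b\sqrt s)}{\cosh\omega+1}=\prod_m\big|1+s\,x(b/m,\omega/m)\big|^2. \tag{2.4}$$
Writing $x_{km}=x(b_k/m,\omega_k/m)$, we obtain
$$H(s):=\frac{\Phi'(s)}{\Phi(s)}=\sigma^2+2\,\mathrm{Re}\sum_{k,m}\frac{x_{km}}{1+sx_{km}},\qquad |\arg x_{km}|\le2\varphi,\quad |x_{km}|\le\frac{b_k^2}{m^2}. \tag{2.5}$$

Thus $\sigma^2=H(\infty)$. The data determine $H(s)$ accurately only for $s$ up to order $\ell$. But $H$ is analytic in the sector $|\arg s|<\pi-2\varphi$, and this allows extrapolation up to $s$ of order $\ell^{1+\alpha}$.

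When $q=1/2$ we have $x_{km}=x_{k1}/m^2>0$. Möbius inversion then leaves one pole for each latent variable:
$$H^\circ(s):=\frac{\pi^2}{8}\sum_m\frac{\mu(m)}{m^2}H(s/m^2)=\sigma^2+\frac{\pi^2}{4}\sum_k\frac{x_{k1}}{1+sx_{k1}}. \tag{2.6}$$

### 2.4. Relations to other models

The sparse plus low-rank model needs $BB^T$ to be of low rank and incoherent. In $\mathcal F(p,r,q)$ it may be sparse and of full rank, as when many loci each regulate a few genes. In exchange we restrict the law of $X$, which Wu et al. (2017) leave essentially free. Non-Gaussianity is also used for identification in causal discovery with confounders (Schkoda et al., 2024), where the errors are themselves non-Gaussian.

## 3. Algorithm and tuning parameter selection

For an integer $K\ge50$, put $T=K/50$, $\zeta_j=(1+j/K)/2$ for $j=1,\dots,K$, and
$$\Psi(\zeta)=\frac{\zeta^2}{(\zeta+T)^3}\prod_{j=1}^K\frac{\zeta+\zeta_j}{\zeta-\zeta_j},\qquad a_j=\frac{\mathrm{Res}_{\zeta_j}\Psi}{\sum_l\mathrm{Res}_{\zeta_l}\Psi},\qquad s_j=K\zeta_j^\alpha. \tag{3.1}$$

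**Algorithm 1.**

1. Form differences of disjoint pairs of observations. Divide them into $J=\lceil15\log p\rceil$ blocks of size $n_0=\lfloor n/(2J)\rfloor$.
2. For each block and each $v\in\{e_i,\ e_i+e_j\}$, let $\hat\Phi(s)$ be the block average of $\cosh(\sqrt sZ)$, and let $\hat H=\hat\Phi'/\hat\Phi$. If $q=1/2$, replace $\hat H(s)$ by $\frac{\pi^2}{8}\sum_{m\le n_0}\mu(m)m^{-2}\hat H(s/m^2)$.
3. Let $\hat\sigma^2(v)$ be the median over blocks of $\sum_ja_j\hat H(s_j)$. Set $\hat\Sigma_{ii}=\hat\sigma^2(e_i)$ and, for $i\neq j$, $\hat\Sigma_{ij}=\{\hat\sigma^2(e_i+e_j)-\hat\sigma^2(e_i)-\hat\sigma^2(e_j)\}/2$.
4. For each $j$, minimize $\|w\|_1$ subject to $\|\hat\Sigma w-e_j\|_\infty\le\lambda_n$. Let $\hat S$ be the matrix with these columns, averaged with its transpose.

We take $K$ proportional to $\ell$, and $\lambda_n$ as in Theorem 4.1. The cost is $O(Kp^2n^2)$ elementary function evaluations and $p$ linear programs.

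## 4. Theoretical analysis

### 4.1. Identifiability

Differentiating (2.3) gives
$$0\le H(s)-\sigma^2\le\min\Big\{\frac{\|b\|_2^2}{4},\ \frac{\|b\|_1}{2\sqrt s}\Big\}. \tag{4.1}$$
Hence $S^*$ is identifiable for every $B$. Using $H$ at a single point $s\asymp\ell$ has bias of order at most $\sqrt{r/\ell}$. Extrapolation does much better.

### 4.2. Estimation and model selection consistency

Let
$$\delta_n=\begin{cases}r/\ell^3,&q=1/2,\\ (r/\ell^{1+\alpha})^{1/2},&q<1/2.\end{cases}$$

**Theorem 4.1.** *There are constants $c_1,C_1,\ell_0$, depending only on $q$ and $M$, with the following property. Let $\ell\ge\ell_0$, $K=\lfloor c_1\ell\rfloor$ and $\lambda_n=C_1\delta_n$. For every model in $\mathcal F(p,r,q)$, with probability at least $1-p^{-2}$,*
$$\|\hat S-S^*\|_\infty\le2M\min\{1,\lambda_n\}.$$
*If all nonzero off-diagonal entries of $S^*$ have magnitude at least $\theta>4M\lambda_n$, then on the same event thresholding $\hat S$ at $\theta/2$ recovers the graph and its signs.*

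### 4.3. Minimax sample size

Consider the models in $\mathcal F(p,r,q)$ whose nonzero off-diagonal entries $S^*_{ij}$ all have magnitude at least $\theta$. Let $N(p,r,q,\theta)$ be the least $n$ for which some procedure recovers the graph with probability at least $3/4$ under each of them. Below, $\theta_0>0$ is an absolute constant.

**Theorem 4.2** (Balanced latent variables). *There are constants $c,C,\ell_0$ depending only on $M$ such that the following hold.*

*(a) For all $p\ge2$, $r\ge1$ and $r^{-2}\le\theta\le\theta_0$,*
$$e^{c(r/\theta)^{1/3}}\log p\ \le\ N(p,r,1/2,\theta)\ \le\ e^{C(r/\theta)^{1/3}}\log p.$$

*(b) If $\ell_0\le\ell\le cr$, every estimator has entrywise error at least $c\min\{1,r/\ell^3\}$, with probability greater than $1/4$, under some model in $\mathcal F(p,r,1/2)$. Thus the rate in Theorem 4.1 is minimax in this range.*

**Theorem 4.3** (Unbalanced latent variables). *Fix $M\ge2$, $q\in(0,1/2)$ and $\theta\in(0,\theta_0]$. Uniformly in $p\ge2$,*
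$$\lim_{r\to\infty}\frac{\log\log\{N(p,r,q,\theta)/\log p\}}{\log r}=\frac{1}{3-4\varphi/\pi}.$$

The exponent increases continuously from $1/3$ at $q=1/2$ to $1$ as $q\to0$. It equals $1/2$ at $q=1/(1+e^\pi)\approx0.041$. Rarer latent events are therefore harder to adjust for in the worst case, although each is individually further from Gaussian.

*Remark 4.1.* The lower bounds hold without any limit on computation. They use graphs with at most one edge and precision matrices with eigenvalues in $[1/2,1]$. Without the factor $\log p$, they remain valid when $B$ has only $r$ columns in total.

## 5. Conclusion

For independent binary latent variables, discreteness does replace incoherence, but only up to a point. At a fixed small edge strength and with $n$ a power of $p$, the tolerable number of latent variables per node is $(\log p)^{3-4\varphi/\pi+o(1)}$. Beyond this number every method needs further assumptions, such as the structure on the loadings used by the sparse plus low-rank approach.

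Some questions remain. Our lower bound for $q=1/2$ does not cover $\theta<r^{-2}$. For $q<1/2$ we determine only the exponent of $r$, and the lower bound uses unequal, unknown probabilities. Dependent latent variables are not treated. The constants have not been optimized, and we make no claim about performance in small samples.

## Appendix A: Proof of Theorem 4.1

Constants in this appendix depend only on $q$ and $M$. Put $s_*=K^{1+\alpha}$ and
$$\mathcal K(x)=\sum_j\frac{a_j}{1+xs_j}.$$

**Lemma A.1.** *The weights (3.1) satisfy $\sum_ja_j=1$ and $\sum_j|a_j|\le e^{CK}$. For $x\ne0$ with $|\arg x|\le2\varphi$,*
$$|\mathcal K(x)|\le C\min\{(|x|s_*)^{-1},\ (|x|s_*)^{-1/4}\}.$$

*Proof.* Since $\Psi(\zeta)\sim1/\zeta$ at infinity, the denominator in (3.1) equals $1-\mathrm{Res}_{-T}\Psi$. On the circle $|\zeta+T|=T/2$,
$$\Big|\frac{\zeta+\zeta_j}{\zeta-\zeta_j}\Big|^2=1-\frac{4\zeta_j|\mathrm{Re}\,\zeta|}{|\zeta-\zeta_j|^2}\le1-\frac{4}{25T},\qquad \frac{|\zeta|^2}{|\zeta+T|^3}\le\frac{18}{T}.$$
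Hence $|\mathrm{Res}_{-T}\Psi|\le9e^{-4}$, and the denominator exceeds $1/2$. Also
$$|\mathrm{Res}_{\zeta_j}\Psi|\le\frac{2(4K)^{K-1}}{(j-1)!\,(K-j)!}.$$
Summing over $j$ gives the bound on the weights.

Let $f(\zeta)=(1+xK\zeta^\alpha)^{-1}$ on $|\arg\zeta|<\pi$, and let $\rho=(|x|K)^{-1/\alpha}$. A pole of $f$ satisfies $|\zeta|=\rho$ and $\alpha\arg\zeta+\arg x\in\pi+2\pi\mathbb Z$. There are at most two poles, and each has a residue of modulus $\rho/\alpha$. They lie in $|\arg\zeta|\ge\pi/2$, because $\pi-2\varphi=\pi\alpha/2$.

Choose $\vartheta\in[3\pi/5,4\pi/5]$ such that both numbers $\arg x\pm\alpha\vartheta$ are at distance at least $\pi\alpha/50$ from $\pi+2\pi\mathbb Z$. This is possible since the excluded values of $\vartheta$ have measure at most $2\pi/25$. For $t\in\{1,1/4\}$ we then have
$$|f(\zeta)|\le C(\rho/|\zeta|)^{\alpha t}\quad\text{on the rays }\arg\zeta=\pm\vartheta.$$
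For $\pi/2\le|\arg\zeta|\le4\pi/5$, the product in (3.1) has modulus at most one, so $|\Psi(\zeta)|\le C|\zeta|^2/(|\zeta|+T)^3$.

Apply the residue theorem to $f\Psi$ in the sector $|\arg\zeta|<\vartheta$. The arcs at zero and infinity contribute nothing, and $f(\zeta_j)=(1+xs_j)^{-1}$. Therefore
$$|\mathcal K(x)|\le C\int_0^\infty\frac{y^2}{(y+T)^3}\Big(\frac\rho y\Big)^{\alpha t}dy+\frac{C\rho^3}{(\rho+T)^3}\le C\Big(\frac\rho T\Big)^{\alpha t},$$
where we used $0<\alpha t\le2$. Finally, $(\rho/T)^\alpha=50^\alpha/(|x|s_*)$. ∎

*Proof of Theorem 4.1.* Fix $v\in\{e_i,e_i+e_j\}$. Then $b$ has at most $2r$ nonzero entries, $\|b\|_2^2\le4M$ and $\sigma^2\le4M$.

*Step 1: bias.* Let $q<1/2$. By (2.5) and Lemma A.1,
$$\Big|\sum_ja_jH(s_j)-\sigma^2\Big|\le2\sum_{k,m}|x_{km}\mathcal K(x_{km})|\le\frac C{s_*}\sum_{k,m}\min\Big\{1,\Big(\frac{|b_k|\sqrt{s_*}}m\Big)^{3/2}\Big\}.$$
Since $\sum_m\min\{1,(y/m)^{3/2}\}\le Cy$ for all $y\ge0$, the right side is at most $C\|b\|_1/\sqrt{s_*}\le C\sqrt{r/s_*}$.

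Let $q=1/2$. By (2.6) and Lemma A.1,
$$\Big|\sum_ja_jH^\circ(s_j)-\sigma^2\Big|\le C\sum_k|x_{k1}\mathcal K(x_{k1})|\le Cr/K^3.$$

*Step 2: sampling error.* We have $0\le H\le5M$ by (4.1), and $\mathsf Ee^{tZ}\le e^{5Mt^2}$ by Hoeffding's lemma. Consider $\hat H=\hat\Phi'/\hat\Phi$ in one block. Since $\hat\Phi\ge1$,
$$|\hat H(s)-H(s)|\le|\hat\Phi'(s)-H(s)\hat\Phi(s)|.$$
The quantity inside the last modulus is an average of $n_0$ independent centered terms. Each is bounded in magnitude by $(Z^2/2+5M)\cosh(\sqrt sZ)$. Hence
$$\mathsf E|\hat H(s)-H(s)|\le e^{CK}n_0^{-1/2},\qquad 0<s\le K.$$
The weights in (2.6) are absolutely summable, and truncating that series at $n_0$ costs at most $C/n_0$. So in both cases the sampling error of the block estimate has mean absolute value at most $e^{CK}n_0^{-1/2}$.

Now $n_0\ge ce^\ell$. For small $c_1$ and large $\ell_0$ this error is at most $e^{-\ell/4}\le C\delta_n$. With Step 1, each block estimate has mean absolute error at most $C\delta_n$.

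*Step 3: conclusion.* By Markov's inequality, each block estimate is within $8C\delta_n$ of $\sigma^2$ with probability at least $7/8$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-9J/32}\le p^{-4}$. There are at most $p^2$ vectors $v$. For large $C_1$ we thus have $\|\hat\Sigma-\Sigma^*\|_\infty\le\lambda_n/M$ with probability at least $1-p^{-2}$.

On this event $S^*e_j$ is feasible in step 4 of the algorithm. The minimizer $\hat w$ then satisfies $\|\hat w\|_1\le M$, and hence $\|\Sigma^*\hat w-e_j\|_\infty\le2\lambda_n$. Multiplying by $S^*$ gives $\|\hat w-S^*e_j\|_\infty\le2M\lambda_n$. The bound $2M$ follows from the $\ell_1$ bounds. Symmetrization preserves both bounds, and the claim on thresholding follows. ∎

## Appendix B: The lower bound construction

**Proposition B.1.** *There is an absolute constant $\theta_1>0$ such that, for $0<\theta\le\theta_1$ and integer $K$,*
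$$N(p,r,q,\theta)\ge\tfrac12e^{2K}\log p$$
*in each of the following cases.*

*(i) $q=1/2$, $K\ge C$ and $r\ge C(\theta K^3+K)$, where $C$ is absolute.*

*(ii) $q<1/2$, $\alpha'\in(\alpha,2)$, $K\ge C$ and $r\ge CK^{1+\alpha'}$, where $C$ depends only on $q$ and $\alpha'$.*

We construct two sums of binary variables whose cumulants agree up to order $2K+1$, except for the variance. We first allow real multiplicities and then round them to integers.

### B.1. A polynomial inequality

The next lemma is a form of Markov's inequality at a corner (Szegő, 1925). For $0\le\psi<\pi$, let $D_\psi=\{x\in\mathbb C:|x|\le1,\ |\arg x|\le\psi\}$, including the origin.

**Lemma B.2.** *Let $K\ge C_\psi$ and $h=K^{-(2-2\psi/\pi)}$. Every polynomial $R$ of degree at most $K$ satisfies*
$$\max_{|x|\le h}|R(x)|\le C_\psi\max\{|R(x)|:x\in D_\psi,\ |x|\ge h\}.$$

*Proof.* Let $g$ be the Green function of the complement of $D_\psi$ with pole at infinity, extended by zero. It is bounded and harmonic in the wedge $\{|x|<1\}\setminus D_\psi$, and vanishes on the two straight sides. The wedge has opening $2(\pi-\psi)$. Mapping it to a half-disc and reflecting gives $g(x)\le C|x|^{1/(2-2\psi/\pi)}$ for $|x|\le1$.

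Put $h'=h/\sin(\max\{\psi,\pi/2\})$, which is at most $1/4$ for large $K$. The set $E=h'+D_\psi/2$ is contained in $D_\psi\cap\{|x|\ge h\}$. The Bernstein–Walsh inequality (Ransford, 1995, Section 5.5) states that
$$|R(x)|\le e^{Kg(2(x-h'))}\max_E|R|.$$
For $|x|\le h$ the exponent is bounded by a constant. ∎

### B.2. Real multiplicities

An *atom* with parameters $(b,\omega)\in[0,1]\times[0,\omega_0]$ is a variable $b(\xi-\xi')$, where $\xi,\xi'$ are independent Bernoulli variables with success probability $1/(1+e^\omega)$. It uses two latent variables, with loadings $b$ and $-b$.

Let $\mathcal P$ be the space of real polynomials $P$ of degree at most $K$ with $P(0)=0$. Define
$$Q_P(b,\omega)=\sum_m\mathrm{Re}\,P\big(x(b/m,\omega/m)\big).$$
By (2.4), near $t=0$ the cumulant generating function of an atom is
$$\sum_{j\ge1}\frac{2(-1)^{j-1}}j\,Q_{x^j}(b,\omega)\,t^{2j}. \tag{B.1}$$
Thus $Q_P$ is a linear combination of cumulants of order at most $2K$. It is a polynomial of degree at most $2K$ in $b$ for fixed $\omega$, and likewise in the success probability for fixed $b$.

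In case (i), set $h=K^{-2}$ and $m_0=1$, and let $\Gamma^*$ be the path $[0,1]\times\{0\}$.

In case (ii), set $h=K^{-\alpha'}$ and $m_0=1/(\epsilon\sqrt h)$, where $\epsilon\in(0,1]$ is chosen below. Let $\Gamma$ be the polygonal path through $(0,0),(1,0),(1,\omega_0),(0,\omega_0)$, and let $\Gamma^*$ be the union of the scaled paths $\Gamma/m$ over $m\le m_0$.

**Lemma B.3.** *There are an absolute constant $C_0$, and $\epsilon,\eta\in(0,1]$ depending only on $q$ and $\alpha'$, such that the following holds for $K\ge C$. If $P\in\mathcal P$ and $|Q_P(b,\omega)|\le\eta h+b^2$ on $\Gamma^*$, then $|P'(0)|\le C_0$. In case (i) one may take $\eta=1$.*

*Proof.* In case (i), $R(y)=Q_P(\sqrt y,0)/y$ is a polynomial bounded by $2$ on $[h,1]$, and $R(0)=P'(0)/8$. Apply Lemma B.2 with $\psi=0$.

Consider case (ii). The constants $C$ below may depend on $q$ and $\alpha'$, but not on $K,P,\epsilon$ or $\eta$. Let $u=\mathrm{Re}\,P$, and let $\mathcal D$ be the image of $[0,1]\times[0,\omega_0]$ under $x(\cdot,\cdot)$. This region lies in the sector $-2\varphi\le\arg x\le0$, and its boundary is the image of $\Gamma$. Put
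$$W=\sup_{x\in\mathcal D\setminus\{0\}}|u(x)|/|x|<\infty,\qquad A=\epsilon^{-1}+W\epsilon\ge1.$$
Then $|Q_P(b,\omega)|\le Wb^2/8$ on the whole rectangle. Möbius inversion gives the absolutely convergent expansion
$$u(x(b,\omega))=\sum_m\mu(m)\,Q_P(b/m,\omega/m).$$
For $(b,\omega)\in\Gamma$, use the hypothesis on the terms with $m\le b/(\epsilon\sqrt h)$, and the bound in terms of $W$ on the others. This yields $|u(x(b,\omega))|\le A\sqrt h\,b+2b^2$. Since $b^2\le(\pi^2+\omega_0^2)|x(b,\omega)|$, we obtain
$$|u(x)|\le C\big(A\sqrt{h|x|}+|x|\big) \tag{B.2}$$
on the boundary of $\mathcal D$.

On $\mathcal D$, the harmonic functions $\mathrm{Re}\,(e^{\mathrm i\varphi}x)^{1/2}$ and $\mathrm{Re}\,(e^{\mathrm i\varphi}x)$ are comparable to $|x|^{1/2}$ and $|x|$, because $\varphi<\pi/2$. By the maximum principle, (B.2) holds throughout $\mathcal D$ with a larger $C$. As $u(\bar x)=u(x)$, it also holds on $2aD_{2\varphi}$, where $2a=1/(\pi^2+\omega_0^2)$.

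Define $\psi<2\varphi$ by $\alpha'=2-2\psi/\pi$. Every nonzero $x\in aD_\psi$ is the center of a disc of radius $c|x|$ contained in $2aD_{2\varphi}$. The gradient estimate for harmonic functions gives
$$|P'(x)|\le C\big(A\sqrt{h/|x|}+1\big),\qquad x\in aD_\psi\setminus\{0\}.$$
This is at most $CA$ when $|x|\ge ah$. Lemma B.2, applied to $P'(a\,\cdot)$, shows that
$$|P'(x)|\le CA\quad\text{for all complex }|x|\le ah. \tag{B.3}$$

Use (B.3) for $|x|\le ah$ and (B.2) for $|x|\ge ah$. They give $W\le C(\epsilon^{-1}+W\epsilon)$. Fix $\epsilon$ so that $C\epsilon\le1/2$. Then $W$ and $A$ are bounded by constants depending only on $q$ and $\alpha'$.

By (B.3) and the Schwarz lemma, $|P(x)/x-P'(0)|\le C|x|/h$ for $|x|\le ah$. Take $\omega=0$ and $b^2=\eta h$ with $\eta\le a$. Then
$$\Big|Q_P(b,0)-\frac{b^2}8P'(0)\Big|\le C\eta b^2,\qquad |Q_P(b,0)|\le2b^2.$$
For small enough $\eta$ this gives $|P'(0)|\le17$. ∎

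By Lemma B.3 and the separation theorem, the functional $P\mapsto P'(0)/C_0$ lies in the compact convex hull of the functionals
$$P\mapsto\pm\frac{Q_P(b,\omega)}{\eta h+b^2},\qquad (b,\omega)\in\Gamma^*.$$
By Carathéodory's theorem there is a signed measure $\varrho$ on at most $K+1$ points of $\Gamma^*$ with
$$\int Q_P\,d\varrho=P'(0)\quad(P\in\mathcal P),\qquad \int(\eta h+b^2)\,d|\varrho|\le C_0. \tag{B.4}$$

### B.3. Integer multiplicities

**Lemma B.4.** *For every $\Lambda>0$ there is a finitely supported, integer-valued signed measure $\nu$ on $\Gamma^*$ such that $\int Q_P\,d\nu=\Lambda P'(0)$ for all $P\in\mathcal P$, and*
$$|\nu|(\Gamma^*)\le C_2\Big(\frac{\Lambda}{\eta h}+Km_0\Big),\qquad \int b^2\,d|\nu|\le C_2(\Lambda+K),$$
*where $C_2\ge4$ is absolute.*

*Proof.* We first recall Markov's argument. Let $g:[0,1]\to[0,1]$ be measurable. The moment vectors of orders $0,\dots,2K$ of all such functions form a compact convex set. Among the functions with the same moments of orders $0,\dots,2K-1$ as $g$, choose one that minimizes the moment of order $2K$. Its moment vector is a boundary point, so it maximizes the integral against some nonzero polynomial of degree at most $2K$. It therefore equals, almost everywhere, the indicator of the set where that polynomial is positive. This indicator has at most $2K$ jumps.

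Assign each support point of $\varrho$ to one of the paths forming $\Gamma^*$. Fix a path and let $\varrho'$ be its share of $\Lambda\varrho$. Parametrize the path by $\tau\in[0,\tau_1]$, starting at $b=0$, with one unit interval for each segment. On each segment let $\tau$ be affine in $b$ or in the success probability.

Along the path, $Q_P$ is a continuous function $f(\tau)$ with $f(0)=0$. It is a polynomial of degree at most $2K$ on each unit interval. With $F(\tau)=\varrho'((\tau,\tau_1])$ we have
$$\int f\,d\varrho'=\int_0^{\tau_1}f'(\tau)F(\tau)\,d\tau.$$
On each unit interval, replace the fractional part $F-\lfloor F\rfloor$ by the indicator constructed above. The integral is unchanged for every $P$. The new function is an integer-valued step function, and so is the tail function of an integer-valued signed measure $\nu'$.

The function $\lfloor F\rfloor$ jumps only at support points of $\varrho'$, and by at most the absolute mass there plus one. The indicators add at most $3(2K+1)$ unit jumps. On the path with index $m$ these occur at $b\le1/m$. Let $\nu$ be the sum of the measures $\nu'$ over all paths. Both bounds follow from (B.4) and $\sum_m m^{-2}<\infty$. ∎

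### B.4. Proof of Proposition B.1

*Step 1: two distributions.* Put
$$\theta_1=\frac{e^{-2}}{2C_2},\qquad \beta^2=\frac{\theta_1}K,\qquad \Lambda=\frac\theta{\beta^2},\qquad \kappa=4\theta.$$
Write the measure of Lemma B.4 as $\nu=\nu_+-\nu_-$. Let $U_\pm$ be $\beta$ times a sum of independent atoms with multiplicities $\nu_\pm$. Each sum uses at most $2|\nu|(\Gamma^*)$ latent variables. This number is at most $C(\theta K^3+K)$ in case (i) and $CK^{1+\alpha'}$ in case (ii), hence at most $r$. Moreover,
$$\beta^2\int b^2\,d|\nu|\le e^{-2},\qquad \kappa\le e^{-2}/2.$$

Let $G_0=U_+$, and let $G_1$ be $U_-$ plus an independent $N(0,\kappa)$ variable. By (B.1),
$$\log\mathsf Ee^{tU_+}-\log\mathsf Ee^{tU_-}=2\Lambda\beta^2t^2+O(t^{2K+2})=\kappa t^2/2+O(t^{2K+2}).$$
So $G_0$ and $G_1$ are symmetric and have equal moments up to order $2K+1$.

*Step 2: their distance.* By Hoeffding's lemma, $\mathsf Ee^{tG_l}\le\exp(e^{-2}t^2/2)$ for $l=0,1$. For even $j$, the inequality $t^j\mathsf EG_l^j/j!\le\mathsf E\cosh(tG_l)$ at $t=e\sqrt j$ gives $\mathsf EG_l^j\le j!\,(ej)^{-j/2}$. Hence
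$$(\mathsf EG_1^j-\mathsf EG_0^j)^2/j!\le e^{-j}.$$

Let $f_l$ be the density of $G_l$ plus an independent standard normal variable, and let $\phi$ be the standard normal density. Jensen's inequality gives $f_0\ge\phi\exp(-\mathsf EG_0^2/2)$. Expanding $f_l/\phi$ in Hermite polynomials, as in Wu and Yang (2020),
$$\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le e^{\mathsf EG_0^2/2}\sum_{j\ge2K+2}\frac{(\mathsf EG_1^j-\mathsf EG_0^j)^2}{j!}\le e^{-2K}.$$

*Step 3: graphs.* Let $v=(1,1)^T/\sqrt2$, and define two models for a pair of observed variables. Model 0 has latent effect $U_+v$ and noise covariance $I$. Model 1 has latent effect $U_-v$ and noise covariance $I+\kappa vv^T$.

Model 0 has no edge. Model 1 has precision matrix $I-\frac\kappa{1+\kappa}vv^T$, and so an edge of strength $\kappa/(2+2\kappa)\ge\theta$. Both satisfy (2.2). The coordinate along $v$ has density $f_0$ or $f_1$, and the orthogonal coordinate is an independent standard normal variable.

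Divide the nodes into $p'=\lfloor p/2\rfloor$ independent pairs, making any remaining node standard normal. Under $\mathsf P_0$ all pairs follow model 0. Under $\mathsf P_j$, pair $j$ follows model 1 instead. The likelihood ratios of the $\mathsf P_j$ depend on disjoint pairs. The chi-square divergence of $\frac1{p'}\sum_j\mathsf P_j^{\otimes n}$ from $\mathsf P_0^{\otimes n}$ is therefore
$$\{(1+\chi^2)^n-1\}/p'.$$
A procedure that succeeds with probability $3/4$ under all these models forces the total variation distance to be at least $1/2$. The divergence is then at least one, so
$$n\chi^2\ge\log(1+p')\ge\tfrac12\log p.$$
This proves the proposition. Using one pair only, with all other nodes standard normal, gives $n\ge e^{2K}\log2$ with at most $r$ latent variables in total, as stated in Remark 4.1. ∎

## Appendix C: Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* The upper bound in (a) is Theorem 4.1 with $\ell\ge C(r/\theta)^{1/3}$.

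For the lower bound take $K=\lfloor c(r/\theta)^{1/3}\rfloor$ with $c$ small and absolute. Since $\theta\ge r^{-2}$, we have $\theta K^3+K\le(c^3+c)r$. Choose $\theta_0\le\theta_1$ so small that $K$ exceeds the constant in Proposition B.1(i) whenever $\theta\le\theta_0$. That proposition now applies.

For (b) take $K=\lceil\ell\rceil$ and $\theta=\min\{\theta_0,cr/\ell^3\}$. Proposition B.1(i) applies when $\ell_0\le\ell\le cr$, and gives $n=e^\ell\log p<N(p,r,1/2,\theta)$. An estimator with error below $\theta/2$, with probability at least $3/4$ under every model, would recover the graph by thresholding. This is a contradiction. ∎

*Proof of Theorem 4.3.* Theorem 4.1 gives
$$\log(N/\log p)\le C(r/\theta^2)^{1/(1+\alpha)}.$$
For each $\alpha'\in(\alpha,2)$, Proposition B.1(ii) with $K=\lfloor cr^{1/(1+\alpha')}\rfloor$ gives, for all large $r$,
$$\log(N/\log p)\ge c\,r^{1/(1+\alpha')}.$$
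No constant depends on $p$, and $\theta_0$ does not depend on $\alpha'$. Let $r\to\infty$ and then $\alpha'\downarrow\alpha$, and recall that $1+\alpha=3-4\varphi/\pi$. ∎
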